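\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\zsr}{\tilde z_{sr}}

\begin{document}

\title{Sharp Power Laws for the Transients of Koopman-based Tracking MPC under a Frozen-Reference Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking model predictive control (MPC) steers a system towards an artificial steady state that is re-optimized at every step. Weak controllability makes the tracking cost contract while this steady state is frozen. We ask how much of the contraction survives the re-optimization. We consider a linear or Koopman-lifted predictor with convex constraints, a terminal equality, a constant reference and a steady-state margin, and assume that the frozen tracking cost contracts by a factor $\rho^2\in(0,1)$. With $c=\sqrt{1-\rho^2}$, we prove that in $k$ steps the tracking cost grows by a factor of order at most $k^{1-c}$, and that the excess optimal cost decays at least like $k^{-c}$. The constants depend only on $\rho$ and a margin parameter. For every $\rho$, both orders are attained by plants with proportional modeling error and $O(k)$ inputs. For exact models with weak-controllability ratio $\gamma$ one has $c=1/\sqrt\gamma$. Polynomial growth then occurs for every $\gamma>1$, and the growth exponent is optimal to first order as $\gamma\to1$. In particular, a previously proposed golden-ratio bound on $\gamma$ does not make the tracking cost a Lyapunov function. For a fixed number of inputs, the worst-case growth is bounded independently of time and lifted dimension, and it is doubly exponential in that number. As a by-product, gradient descent with step $1/L$ and relative gradient error $\rho$ has dimension-free worst-case rate $\Theta(k^{-c})$ on $L$-smooth convex functions.
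\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ifted} linear models allow a nonlinear plant to be controlled by solving a convex program online \cite{korda}. Their dimension is a design choice and can be large. It is therefore useful to know which closed-loop guarantees follow from a few interpretable constants, whatever the dimension.

In predictive control, changing references are usually handled by making an artificial steady state a decision variable \cite{limon08,limon24}. The objective is the sum of a \emph{tracking cost}, for reaching this steady state, and an \emph{offset cost}, for its distance to the reference. Wang, Yang, Pu and Manzie \cite{wang} combined this formulation with a Koopman model and constraint tightening, calling the result Koopman-based tracking MPC (KTMPC). Their analysis uses two Lyapunov candidates: the tracking cost $V_1$ and the excess optimal cost $V_2$. It assumes that a weak-controllability ratio $\gamma$ is at most the golden ratio, and it derives a decrease of $V_1$ at a rate that does not involve the offset weight. That derivation keeps the artificial steady state frozen. The controller, however, minimizes the sum of the two costs, and it may raise one in order to lower the other. This leaves a basic question: \emph{what does contraction towards a frozen steady state imply for $V_1$ and $V_2$ in the actual closed loop?}

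Existing results do not settle it. In \cite[Thm.~3]{overview}, the distance to the artificial steady state is shown to vanish, without a rate. In \cite{kohler20}, exponential stability is proved by using the optimal cost as a Lyapunov function. In \cite{kohler23,ehmann}, transient performance bounds are derived. The stability constants in these works depend on the offset cost. For an offset weight $\sigma$, an argument based on the optimal cost alone permits transient amplification of order $1/\sigma$, and small weights are required in some designs \cite{berberich}.

In convex optimization, the corresponding object is a proximal point method \cite{rockafellar} with relative errors. Without errors, the residual and the distance to a minimizer never increase, and the objective gap is $O(1/k)$ \cite{guler}. In \cite{solodov}, relative errors are accommodated by a correction step, which tracking MPC does not perform. For uncorrected gradient steps, worst-case bounds are available under strong convexity \cite{deklerk} and, in the convex case, for the smallest gradient encountered \cite{vernimmen}. We are not aware of sharp rates for the last iterate in the convex case.

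The contribution of this paper is to answer the question above. Assume a steady-state margin, let the frozen tracking cost contract by $\rho^2$, and put $c=\sqrt{1-\rho^2}$. We show that both $V_2+cV_1$ and $V_2-cV_1$ are nonincreasing. From these two functions we obtain growth bounds of order $k^{1-c}$ and decay bounds of order $k^{-c}$, and we replace the amplification $1/\sigma$ by $\sigma^{c-1}$. The constants depend only on $\rho$ and a margin parameter. All these orders are sharp when modeling errors and arbitrarily many inputs are allowed. For exact models, the growth exponent of $V_1$ is sharp to first order as $\gamma\to1$, so no threshold $\gamma>1$ excludes growth. With $n_u$ inputs, and again allowing modeling errors, the worst-case amplification of $V_1$ is $\exp(\exp(\Theta(n_u)))$.

Section~\ref{sec:problem} describes the controller and the assumptions. Section~\ref{sec:analysis} gives the upper bounds, Section~\ref{sec:examples} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

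\paragraph*{Notation}
The Euclidean norm is $\|\cdot\|$, $\|v\|_Q^2=v^\top Qv$, and $\underline\lambda(Q)$ is the least eigenvalue of $Q$. For the matrix $P$ defined below, $|v|=\|v\|_P$ and $\ip{v}{v'}=v^\top Pv'$. The Minkowski sum is $\oplus$. Unless stated otherwise, $C$ is a positive constant that depends only on the parameters $\rho$ and $\Omega$ defined below and may change between occurrences.

\section{Problem Statement and Preliminaries}\label{sec:problem}

Consider a plant $x(k+1)=f(x(k),u(k))$ with $u\in\mathbb R^{n_u}$ and lifted state $z=\psi(x)\in\mathbb R^{n_z}$. Write
\begin{equation}
z(k+1)=Az(k)+Bu(k)+w(k),
\end{equation}
where $w$ is the modeling error. The model is \emph{exact} if $w=0$. States and outputs are predicted by $C_xz$ and $C_yz$.

\begin{assumption}[Controllability]\label{as:ctrl}
The pair $(A,B)$ is controllable in $N$ steps, where $N$ is the prediction horizon, and $B$ has full column rank.
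\end{assumption}

A steady state $s$ then determines its input $u_s$ through $s=As+Bu_s$. The steady states form a subspace of dimension $n_u$.

\subsection{Koopman-based Tracking MPC}

Let $\tilde{\mathcal X}(0)\supseteq\dots\supseteq\tilde{\mathcal X}(N)$ and $\tilde{\mathcal U}(0)\supseteq\dots\supseteq\tilde{\mathcal U}(N)$ be closed convex sets, such as the tightened sets of \cite{wang}. Let $\cS$ be a nonempty compact convex set of steady states with $C_xs\in\tilde{\mathcal X}(N)$ and $u_s\in\tilde{\mathcal U}(N)$. For $Q,R\succ0$, the tracking cost is
\begin{subequations}\label{eq:J}
\begin{align}
J(z,s):=\min\;&\sum_{j=0}^{N-1}\|\bar z(j)-s\|_Q^2+\|\bar u(j)-u_s\|_R^2\\
\text{subject to }\;&\bar z(0)=z,\quad \bar z(j+1)=A\bar z(j)+B\bar u(j),\quad \bar z(N)=s,\\
&C_x\bar z(j)\in\tilde{\mathcal X}(j),\quad \bar u(j)\in\tilde{\mathcal U}(j),\quad j=0,\dots,N-1,\label{eq:stage}
\end{align}
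\end{subequations}
with $J=\infty$ if the problem is infeasible. Without \eqref{eq:stage}, the minimum is $\|z-s\|_P^2$ for a matrix $P\succeq Q$. Hence $J(z,s)\ge|z-s|^2$.

For a constant reference $y_t$ and $S\succ0$, the offset cost is $\phi(s):=\|C_ys-y_t\|_S^2$. At time $k$ the controller finds
\begin{equation}\label{eq:mpc}
s_k\in\arg\min_{s\in\cS}\;J(z(k),s)+\phi(s)
\end{equation}
and applies the first input of the corresponding plan.

\subsection{Lyapunov Candidate Functions}

Let $\zsr$ minimize $\phi$ over $\cS$. Along the closed loop, the two candidates of \cite{wang} are
\begin{equation}
V_1(k):=J(z(k),s_k),\qquad V_2(k):=V_1(k)+\phi(s_k)-\phi(\zsr).
\end{equation}
We abbreviate
\[
e_k:=z(k)-s_k,\qquad d_k:=s_k-s_{k+1},\qquad a_k:=\sqrt{V_1(k)}\ge|e_k|.
\]

\begin{assumption}[Frozen-Reference Contraction]\label{as:frozen}
We have $V_1(0)<\infty$, and there are $\rho\in(0,1)$ and $\omega\ge0$ such that, for all $k$,
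\begin{equation}\label{eq:frozen}
J(z(k+1),s_k)\le\rho^2V_1(k)+\omega^2 .
\end{equation}
\end{assumption}

Throughout, $c:=\sqrt{1-\rho^2}$.

\begin{assumption}[Steady-State Margin]\label{as:margin}
There is $r>0$ such that $J(z,s)=|z-s|^2$ whenever $s\in\cS$ and $|z-s|<r$.
\end{assumption}

By compactness, Assumption~\ref{as:margin} holds if all pairs $(C_xs,u_s)$, $s\in\cS$, are interior to $\tilde{\mathcal X}(N-1)\times\tilde{\mathcal U}(N-1)$, as is customary \cite{limon24}. The constraint $s\in\cS$ itself may be active. We set $\Omega:=0$ if $V_1(k)<r^2$ for all $k$, and otherwise
\begin{equation}\label{eq:Omega}
\Omega:=\frac{\max_\cS\phi-\min_\cS\phi}{r^2}+\frac2r\max_{s,s'\in\cS}|s-s'| .
\end{equation}
This margin parameter stays bounded as $S\to0$.

\begin{remark}\label{rem:gamma}
Suppose that $V_1(k)\le\gamma\|e_k\|_Q^2$ with $\gamma>1$. The weak controllability assumption of \cite{wang} gives this with $\gamma=\beta_u/\underline\lambda(Q)$, and the additional condition there is $\gamma\le(1+\sqrt5)/2$. Shifting the optimal plan shows that the nominal successor $\bar z$ satisfies $J(\bar z,s_k)\le(1-1/\gamma)V_1(k)$. For an exact model, \eqref{eq:frozen} therefore holds with
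\[
\omega=0,\qquad c=1/\sqrt\gamma .
\]
\end{remark}

\begin{remark}
Proportional error bounds are common in Koopman MPC \cite{shang}. In the setting of Remark~\ref{rem:gamma}, suppose that $|w(k)|\le\eta a_k+\bar w$ and $\rho_1:=\sqrt{1-1/\gamma}+\eta<1$. For any $\rho\in(\rho_1,1)$ and $\omega=\bar w(1-\rho_1^2/\rho^2)^{-1/2}$, the Cauchy--Schwarz inequality gives $|z(k+1)-s_k|^2\le\rho^2V_1(k)+\omega^2$. If $\bar w=0$, one may take $\rho=\rho_1$ and $\omega=0$. This yields \eqref{eq:frozen} as long as the right-hand side is below $r^2$. Our estimates at time $k$ use \eqref{eq:frozen} only at earlier times, so Theorem~\ref{thm:dim} and induction ensure this when $V_1(0)$ and $\bar w$ are small.
\end{remark}

\section{Analysis of Closed-loop Transients}\label{sec:analysis}

We first show which combinations of the two candidates decrease, and then turn these into transient bounds.

\subsection{Two Decreasing Combinations}

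\begin{lemma}\label{lem:diss}
Under Assumptions~\ref{as:ctrl} and \ref{as:frozen}, for every $t\ge-1$,
\begin{equation}\label{eq:diss}
|d_k+te_{k+1}|^2\le(1+t)\big(\phi(s_k)-\phi(s_{k+1})\big)+\rho^2a_k^2-(1-t^2)a_{k+1}^2+\omega^2 .
\end{equation}
In particular, if $\omega=0$, then $V_2+cV_1$ and $V_2-cV_1$ are nonincreasing.
\end{lemma}

\begin{proof}
Represent a plan by its deviations $(\bar z(j)-s,\bar u(j)-u_s)_j$, and write its tracking cost as a squared norm $\|\cdot\|_H^2$. Let $\mathbf e$ and $\mathbf r$ be the optimal deviations for $J(z(k+1),s_{k+1})$ and $J(z(k+1),s_k)$. The segment from $(\mathbf e,s_{k+1})$ to $(\mathbf r,s_k)$ is feasible at time $k+1$. Optimality of its first endpoint and convexity of $\phi$ give
\[
2\ip{\mathbf e}{\mathbf e-\mathbf r}_H\le\phi(s_k)-\phi(s_{k+1}).
\]
Insert this and \eqref{eq:frozen} in the identity
\[
\|(1+t)\mathbf e-\mathbf r\|_H^2=\|\mathbf r\|_H^2+2(1+t)\ip{\mathbf e}{\mathbf e-\mathbf r}_H-(1-t^2)\|\mathbf e\|_H^2 .
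\]
The sequence $(1+t)\mathbf e-\mathbf r$ is a trajectory of the linear model from $d_k+te_{k+1}$ to zero. By the definition of $P$, its cost is at least $|d_k+te_{k+1}|^2$. This proves \eqref{eq:diss}. For the last claim take $t=\pm c$, so that $\rho^2=(1+t)(1-t)$.
\end{proof}

The case $t=0$ reads
\begin{equation}\label{eq:V2}
V_2(k+1)\le V_2(k)-c^2a_k^2-|d_k|^2+\omega^2 .
\end{equation}
Thus, if $\omega=0$, then $\sum_ka_k^2\le V_2(0)/c^2$, and $V_2(0)<r^2$ implies $\Omega=0$.

\begin{lemma}\label{lem:sub}
Under Assumptions~\ref{as:ctrl}--\ref{as:margin}, for every $s\in\cS$,
\begin{equation}\label{eq:sub}
\phi(s_k)-\phi(s)\le2\ip{e_k}{s_k-s}+\Omega a_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $a_k<r$, then $J(z(k),\cdot)=|z(k)-\cdot|^2$ near $s_k$ in $\cS$. Optimality in \eqref{eq:mpc} along the segment from $s_k$ to $s$ gives \eqref{eq:sub} without the last term. If $a_k\ge r$, use $|e_k|\le a_k$ and \eqref{eq:Omega}.
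\end{proof}

\subsection{Theoretical Results}

We measure the initial error by
\[
D:=V_2(0)+|s_0-\zsr|^2 .
\]
The proof of Lemma~\ref{lem:diss}, applied at $z(0)$ with $t=0$ and comparison point $\zsr$, shows that $D\le J(z(0),\zsr)$. Hence $D\le|z(0)-\zsr|^2$ whenever $|z(0)-\zsr|<r$.

\begin{theorem}[Power Laws]\label{thm:main}
Under Assumptions~\ref{as:ctrl}--\ref{as:margin}, for all $k\ge1$,
\begin{subequations}\label{eq:laws}
\begin{equation}
V_1(k)\le C\,k^{1-c}\big(V_1(0)+\omega^2\big).\label{eq:a}
\end{equation}
If $\omega=0$, then also
\begin{align}
V_1(k)&\le C\,k^{-c}\,V_2(0),\label{eq:b}\\
V_2(k)&\le C\,k^{-c}\,D,\label{eq:c}\\
|z(k)-\zsr|^2&\le C\,k^{1-c}\,D.\label{eq:d}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

A strongly convex offset cost stops the growth and gives input-to-state stability.

\begin{corollary}[Dependence on the Offset Weight]\label{cor:iss}
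Let Assumptions~\ref{as:ctrl}--\ref{as:margin} hold, and let $\sigma\in(0,1]$ satisfy $\|C_y(s-s')\|_S^2\ge\sigma|s-s'|^2$ for all $s,s'\in\cS$. Then
\[
V_1(k)\le C\sigma^{c-1}\big(e^{-\sigma k/C}V_1(0)+\omega^2\big).
\]
If $\omega=0$, then also $|z(k)-\zsr|^2\le C\sigma^{c-1}e^{-\sigma k/C}D$.
\end{corollary}

\begin{proof}
Optimality of $\zsr$ gives $\phi(s_k)-\phi(\zsr)\ge\sigma|s_k-\zsr|^2$. Together with \eqref{eq:sub}, this implies
\[
\tfrac\sigma2|z(k)-\zsr|^2\le V_2(k)\le(5+2\Omega)V_1(k)/\sigma .
\]
By \eqref{eq:V2}, $V_2(k+1)\le(1-\sigma/C)V_2(k)+\omega^2$. Hence $V_2(k)\le C\sigma^{-1}(e^{-\sigma k/C}V_1(0)+\omega^2)$.

Let $T=\lceil1/\sigma\rceil$. For $k\le T$ the claims follow from \eqref{eq:a} and \eqref{eq:d}. For $k>T$, summing \eqref{eq:V2} gives some $j\in[k-T,k)$ with $c^2V_1(j)\le V_2(k-T)/T+\omega^2$. Applying \eqref{eq:a} from time $j$ proves the first claim. The second follows from $V_2(T)\le C\sigma^cD$ and the geometric decay of $V_2$.
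\end{proof}

The number of inputs also limits the growth, whatever the lifted dimension and however small the offset weight.

\begin{theorem}[Fixed Number of Inputs]\label{thm:dim}
Under Assumptions~\ref{as:ctrl}--\ref{as:margin},
\[
\sup_kV_1(k)\le\exp(C^{n_u})\big(V_1(0)+\omega^2\big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

\section{Worst-case Examples}\label{sec:examples}

All examples satisfy Assumptions~\ref{as:ctrl}--\ref{as:margin} with $\Omega=0$. They have $\psi(x)=x$ and $B=C_x=C_y=Q=I$, and $S$ is a multiple of $I$.

\subsection{Plants with Proportional Modeling Error}

We call a closed loop a \emph{$\rho$-loop} if $A=0$, the input set is $\cS$ at all stages, the state constraints are too wide to become active, and the plant is continuous with
\begin{equation}\label{eq:plant}
\|f(x,u)-u\|\le\rho\|x-u\| .
\end{equation}
Here $J(z,s)=\|z-s\|^2$ and $u(k)=s_k$. Therefore \eqref{eq:frozen} holds with $\omega=0$, and sufficiently wide state constraints give $\Omega=0$.

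\begin{theorem}[Sharpness]\label{thm:sharp}
For every $\rho\in(0,1)$ there is $C$ with the following property. Let $n\ge1$ and $0<\sigma\le1/(Cn)$. There are two $\rho$-loops, each with $S=\sigma I$, a box $\cS$ and at most $4n+4$ inputs, such that the first satisfies
\[
V_1(n)\ge C^{-1}\max\{n^{1-c}V_1(0),\,n^{-c}V_2(0)\}>0,
\]
and the second satisfies
\[
\min\{nV_2(n),\,|z(n)-\zsr|^2\}\ge C^{-1}n^{1-c}|z(0)-\zsr|^2>0 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Thus none of the four orders in \eqref{eq:laws} can be improved. Taking $n$ of order $1/\sigma$ shows the same for the factor $\sigma^{c-1}$ in Corollary~\ref{cor:iss}. The results also apply outside MPC.

\begin{corollary}[Gradient Descent with Relative Error]\label{cor:gd}
Let $h$ be convex, with a $1$-Lipschitz gradient and a minimizer $z^*$. Let $z(k+1)=z(k)-\tilde g_k$, where $\|\tilde g_k-\nabla h(z(k))\|\le\rho\|\nabla h(z(k))\|$ and $\rho\in(0,1)$. The supremum of
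\[
\frac{h(z(k))-h(z^*)}{\|z(0)-z^*\|^2}
\]
over all dimensions, functions, initial points and errors is $\Theta\big(k^{-\sqrt{1-\rho^2}}\big)$.
\end{corollary}

\begin{proof}
The convex functions with $1$-Lipschitz gradient are exactly those of the form $2h(z)=\min_s\{\|z-s\|^2+\phi(s)\}$ with $\phi$ closed, proper and convex, and then $\nabla h(z)=z-s$ at the minimizer \cite{moreau}. The iteration therefore satisfies \eqref{eq:frozen} with $J(z,s)=\|z-s\|^2$ and $\omega=0$, and $V_2(k)=2(h(z(k))-h(z^*))$. Inequalities \eqref{eq:diss} and \eqref{eq:sub} hold with $\Omega=0$ on the domain of $\phi$, and the proof of \eqref{eq:c} applies unchanged. Conversely, a $\rho$-loop is such an iteration once the indicator of $\cS$ is added to $\phi$. Theorem~\ref{thm:sharp} gives the lower bound.
\end{proof}

\subsection{Exact Models and Few Inputs}

Growth does not require a modeling error, and it needs far fewer inputs than Theorem~\ref{thm:sharp} uses.

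\begin{theorem}[Growth with Polytopic Constraints]\label{thm:exact}
\mbox{}
\begin{enumerate}
\item[(i)] Let $\varepsilon\in(0,1)$, and let $\gamma>1$ be sufficiently close to $1$, depending on $\varepsilon$. For arbitrarily large $n$ there is a closed loop with an exact model, $N=2$, a polytope $\cS$ and $O(\log n)$ inputs, such that $J(z,s)\le\gamma\|z-s\|_Q^2$ on $\tilde{\mathcal X}(0)\times\cS$ and
\[
V_1(n)\ge n^{(1-\varepsilon)(1-1/\sqrt\gamma)}\,V_1(0)>0 .
\]
\item[(ii)] For every $\rho\in(0,1)$ and all sufficiently large $n_u$, there is a $\rho$-loop with $n_u$ inputs and a polytope $\cS$ such that $\sup_kV_1(k)\ge\exp(e^{n_u/C})\,V_1(0)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{remark}
The examples in (i) also satisfy the weak controllability bound for any larger $\gamma$. Hence no condition $\gamma\le\gamma_0$ with $\gamma_0>1$ makes $V_1$ decrease, or even bounds $V_1(k)/V_1(0)$. The decrease of $V_1$ asserted in the first part of the stability proof of \cite{wang} therefore fails in general. On the other hand, Corollary~\ref{cor:iss} gives stability for every $\rho<1$. The golden ratio is not a threshold in either direction; for exact models it corresponds to the upper bound $1-c\approx0.214$ on the growth exponent.
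\end{remark}

\section{Conclusions}\label{sec:conclusion}

Under a steady-state margin, contraction towards a frozen steady state yields power laws for the closed loop, governed by $c=\sqrt{1-\rho^2}$. The two functions behind them are $V_2\pm cV_1$. When modeling errors are allowed, the exponents are sharp for every $\rho$, and the worst-case amplification of $V_1$ is doubly exponential in the number of inputs. For exact models we have determined the growth exponent only to first order in $\gamma-1$; its value at a fixed $\gamma$ remains open. We also do not know whether the overshoot in \eqref{eq:d} is bounded for a fixed number of inputs.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{(i) Reduction to $\omega=0$.} The proofs of \eqref{eq:a} and Theorem~\ref{thm:dim} use only \eqref{eq:diss}, \eqref{eq:sub}, $|e_k|\le a_k$, and convexity of $\cS$ and $\phi$. Put $\beta=\omega/\rho$, and replace $s_k$, $e_k$, $a_k^2$, $\cS$ and $\phi(s)$ by
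\[
(s_k,-k\beta),\qquad(e_k,\beta),\qquad a_k^2+\beta^2,\qquad\cS\times\mathbb R,\qquad\phi(s)+2\beta\zeta,
\]
where $\zeta$ is the new coordinate. Inequality \eqref{eq:sub} is preserved. The left side of \eqref{eq:diss} increases by $(1+t)^2\beta^2$. Its right side, with $\omega^2$ omitted, increases by $(1+t)^2\beta^2+\omega^2$. So the new sequences satisfy \eqref{eq:diss} with $\omega=0$, which we assume from now on.

Fix $s\in\cS$ and $t\in\{-c,c\}$, and set
\[
\xi_k=s_k-s,\qquad\phi_k=\phi(s_k)-\phi(s),\qquad F_k=\phi_k+(1-t)a_k^2,\qquad\Lambda=\Omega+2 .
\]
By \eqref{eq:diss}, $|d_k+te_{k+1}|^2\le(1+t)(F_k-F_{k+1})$. Young's inequality, \eqref{eq:sub} and $\xi_k=\xi_{k+1}+d_k$ give, for every $\tau>0$,
\begin{subequations}\label{eq:three}
\begin{align}
\pm2\ip{\xi_{k+1}}{d_k+te_{k+1}}&\le\tfrac{1+t}\tau|\xi_{k+1}|^2+\tau(F_k-F_{k+1}),\\
F_k&\le2\ip{e_k}{\xi_k}+\Lambda a_k^2,\label{eq:F}\\
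|\xi_k|^2&=|\xi_{k+1}|^2+2\ip{\xi_{k+1}}{d_k+te_{k+1}}-2t\ip{\xi_{k+1}}{e_{k+1}}+|d_k|^2 .
\end{align}
\end{subequations}

\textbf{(ii) Proof of \eqref{eq:c} and \eqref{eq:d}.} Take $s=\zsr$ and $t=-c$, so that $V_2(k)\le F_k\le2V_2(k)$. From \eqref{eq:three},
\[
\tau F_k+|\xi_k|^2+\Lambda a_{k+1}^2\ge(\tau+c)F_{k+1}+\Big(1-\frac{1-c}\tau\Big)|\xi_{k+1}|^2 .
\]
Choose $\tau=k+1$ and let $E_k=(k+1)F_k+|\xi_k|^2$. Since $\tau+c\ge(1-\frac{1-c}\tau)(\tau+1)$,
\[
E_{k+1}\le\frac{k+1}{k+c}\big(E_k+\Lambda a_{k+1}^2\big).
\]
Now $E_0\le2D$, $\sum_ja_j^2\le D/c^2$, and $\prod_{j<k}\frac{j+1}{j+c}\le Ck^{1-c}$. Hence $E_k\le Ck^{1-c}D$. The claims follow from $V_2(k)\le E_k/k$ and $|z(k)-\zsr|^2\le2a_k^2+2|\xi_k|^2\le2E_k$.

\textbf{(iii) Proof of \eqref{eq:a}.} We use a potential anchored at the last iterate, an idea familiar from methods for making gradients small \cite{diak}. It suffices to bound $a_n$ when $n\ge1$ and $a_k\le a_n$ for all $k\le n$. Take $s=s_n$ and $t=c$. Then $F_k\ge F_n=(1-c)a_n^2\ge(1-c)a_k^2$. Consequently,
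\[
G_k:=\phi_k+\rho^2a_k^2=F_k+c(1-c)a_k^2
\]
satisfies $F_k\le G_k\le2F_k$ and $G_k-G_n\le F_k$. Using \eqref{eq:diss} with the parameters $0$ and $-1$ gives
\begin{equation}\label{eq:G}
G_k-G_{k+1}\ge|d_k|^2+c^2a_{k+1}^2,\qquad|d_k|\le a_k+a_{k+1}.
\end{equation}
For sums over $j=k,\dots,n-1$, the second inequality and $a_k\le a_n$ imply $\sum|d_j|^2\le4\sum a_{j+1}^2$. The first then gives $(1+c^2/4)\sum|d_j|^2\le F_k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:xi}
|\xi_k|^2\le(n-k)(1-c^2/5)F_k .
\end{equation}

Put $L=\Lambda/c^2$, $b=40L/c^2$, $\tau_k=n-k+b$, and now let
\[
E_k=\tau_kF_k-|\xi_k|^2+LG_k .
\]
By \eqref{eq:xi}, $E_{k+1}\ge c^2\tau_{k+1}F_{k+1}/5\ge c^2\tau_kG_{k+1}/20$. From \eqref{eq:three} with $\tau=\tau_k$,
\[
\tau F_k-|\xi_k|^2\ge(\tau+c)F_{k+1}-\Big(1+\frac{1+c}\tau\Big)|\xi_{k+1}|^2-\Lambda a_{k+1}^2-|d_k|^2 .
\]
By \eqref{eq: G}, adding $L(G_k-G_{k+1})$ compensates for the last two terms. Since $\tau+c\ge(1+\frac{1+c}\tau)(\tau-1)$, we obtain
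\[
E_k\ge\Big(1+\frac{1+c}{\tau_k}\Big)E_{k+1}-\frac{2L}{\tau_k}G_{k+1}\ge\Big(1+\frac{1+c}{\tau_k}-\frac b{\tau_k^2}\Big)E_{k+1}.
\]
Each of these factors exceeds one, and their product over $k<n$ is at least $n^{1+c}/C$. As $E_n\ge b(1-c)a_n^2$, this gives $E_0\ge n^{1+c}a_n^2/C$. On the other hand, \eqref{eq:F} with $T=n+b+2L$ gives
\[
E_0\le T\big(2a_0|\xi_0|+\Lambda a_0^2\big)-|\xi_0|^2\le(T^2+\Lambda T)a_0^2\le Cn^2a_0^2 .
\]
Therefore $a_n^2\le Cn^{1-c}a_0^2$.

\textbf{(iv) Proof of \eqref{eq:b}.} By \eqref{eq:V2}, some $j<k$ has $a_j^2\le V_2(0)/(c^2k)$. Apply \eqref{eq:a} from time $j$. \qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

We show that each increase of $a_k$ by a fixed factor uses up a new direction. Coverings of the sphere play a related role for self-contracted curves \cite{daniilidis}.

By Appendix~\ref{app:main}(i), assume that $\omega=0$ and that $\cS$ has dimension at most $n_u+1$. Fix $n$ with $a_n>0$. Put $\xi_k=s_k-s_n$, $\phi_k=\phi(s_k)-\phi(s_n)$ and $H_k=\phi_k+a_k^2$. Then $H_n=a_n^2$, and \eqref{eq:diss} and \eqref{eq:sub} give
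\begin{equation}\label{eq:H}
H_k-H_{k+1}\ge c^2a_k^2+|d_k|^2,\qquad\phi_k\le2a_k|\xi_k|+\Omega a_k^2 .
\end{equation}
Define $\delta>0$ by $\delta^2\big(1+\frac{1+\Omega}{4c^2}\big)=\frac12$. Call $\lambda>0$ a \emph{level} if $2a_0\le\lambda\le\delta a_n$.

\textbf{(i) One direction for each level.} For a level $\lambda$, let $k\le n$ be the last index with $H_k-\lambda|\xi_k|<a_n^2$. Index $0$ has this property by \eqref{eq:H}, and index $n$ does not. Hence
\[
c^2a_k^2+|d_k|^2\le H_k-H_{k+1}<\lambda(|\xi_k|-|\xi_{k+1}|)\le\lambda|d_k| .
\]
It follows that $2a_k\le\lambda/c$ and $|d_k|\le\lambda$. Also $H_k\ge H_{k+1}\ge a_n^2+\lambda|\xi_k|-\lambda^2$. By the choice of $\delta$ and by \eqref{eq:H},
\begin{equation}\label{eq:level}
\lambda|\xi_k|+a_n^2/2\le\phi_k-\Omega a_k^2\le\lambda|\xi_k|/c .
\end{equation}
In particular, $\xi_k\ne0$ and $H_k<a_n^2+\lambda|\xi_k|\le2\lambda|\xi_k|/c$. Assign to $\lambda$ the unit vector $v=\xi_k/|\xi_k|$.

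\textbf{(ii) Separation.} Let $\lambda'\le c\lambda/4$ be another level, with index $k'$ and unit vector $v'$. By definition $k'\le k$, so
\[
\lambda|\xi_k|\le H_k\le H_{k'}\le\lambda|\xi_{k'}|/2 .
\]
Thus $s=s_n+|\xi_k|v'$ lies on the segment from $s_n$ to $s_{k'}$. Since $\phi_{k'}\le H_{k'}$, convexity gives $\phi(s)-\phi(s_n)\le\lambda|\xi_k|/2$. By \eqref{eq:level} and \eqref{eq:sub},
\[
\lambda|\xi_k|/2\le\phi(s_k)-\phi(s)-\Omega a_k^2\le(\lambda/c)\,|\xi_k|\,|v-v'| .
\]
Hence $|v-v'|\ge c/2$.

Comparing volumes, at most $M=\lfloor(1+4/c)^{n_u+1}\rfloor$ unit vectors can be this far apart. So the numbers $\delta a_n(c/4)^i$, $i=0,\dots,M$, cannot all be levels. Therefore $a_n\le(2/\delta)(4/c)^Ma_0$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $\cS$ be a box $[0,u_{\max}]^{n_u}$ with $u_{\max}$ large, and let $y_t=-\kappa/\sigma$, where $\kappa$ has positive entries. Then $P=I$, $\zsr=0$, and $\phi(s)-\phi(0)=\sigma|s|^2+2\ip\kappa s$.

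We prescribe vectors $s_k\ge0$ and distinct vectors $g_k$, $k=0,\dots,n$, with $g_{k,j}\in\{0,\kappa_j\}$ and with $g_{k,j}=\kappa_j$ whenever $s_{k,j}>0$. The optimality conditions show that $s_k$ solves \eqref{eq:mpc} at $z(k):=(1+\sigma)s_k+g_k$. Moreover $|e_k|=|g_k+\sigma s_k|\ge|g_k|$, and
\[
z(k+1)-s_k=p_k+\sigma s_{k+1},\qquad p_k:=s_{k+1}-s_k+g_{k+1}.
\]
Suppose that for each $k<n$ there is $\epsilon_k\in(0,1]$ with
\begin{equation}\label{eq:budget}
|p_k|^2\le\rho^2(1-\epsilon_k)|g_k|^2,\qquad\sigma|s_{k+1}|\le\rho\epsilon_k|g_k|/2 .
\end{equation}
Then $|z(k+1)-s_k|\le\rho|e_k|$. Interpolate the values $z(k+1)-s_k$ continuously at the distinct points $(x,u)=(z(k),s_k)$, and project the interpolant onto the ball of radius $\rho\|x-u\|$. Adding $u$ gives a plant that satisfies \eqref{eq:plant} and produces this trajectory. It remains to choose $s_k$ and $g_k$.

\textbf{(i) First loop.} New coordinates are lifted off the boundary one by one, and they all slide back at the end. Use coordinates $j=0,\dots,n$ and write $\tau=n-k$. Let $b=52/c$ and $W(t)=(t+b)^{c-1}$, and set
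\[
\kappa_0^2=2W(n),\qquad\kappa_j^2=W(j-1)-W(j)\quad(j\ge1).
\]
Let $g_{k,j}=\kappa_j$ exactly when $j=0$ or $j>\tau$, so that $|g_k|^2=W(\tau)+W(n)$. With empty sums equal to zero, let
\[
s_{k,0}=\tau\kappa_0,\qquad s_{k,j}=\kappa_j\sum_{i=\tau+1}^j\big[(1+c)(i/j)^c-1\big]\quad(j\ge1).
\]
The summands increase with $i$ and exceed $-1$, and their sum over $i=1,\dots,j$ lies in $[0,2]$. Hence $0\le s_{k,j}\le(\tau+2)g_{k,j}$. Since $|g_{k+1}|\le2|g_k|$, this gives $|s_{k+1}|\le4\tau|g_k|$ for $k<n$. The nonzero entries of $p_k$ are $p_{k,j}=(1+c)\kappa_j(\tau/j)^c$ for $j\ge\tau$.

Let $\Gamma(t)=t^{-2c}W(t)$. We claim that
\begin{equation}\label{eq:tele}
(1+c)^2\kappa_j^2j^{-2c}\le\rho^2\big(\Gamma(j)-\Gamma(j+1)\big),\qquad1\le j\le n .
\end{equation}
Both $W$ and $\Gamma$ are convex and decreasing, so $\kappa_j^2\le(1-c)(j-1+b)^{c-2}$ and
\[
\Gamma(j)-\Gamma(j+1)\ge-\Gamma'(j+1)=(j+1)^{-2c}(j+1+b)^{c-2}\Big(1+c+\frac{2cb}{j+1}\Big).
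\]
The claim now follows from
\[
\Big(1+\frac1j\Big)^{2c}\Big(1+\frac2{j-1+b}\Big)^{2-c}\le\Big(1+\frac2j\Big)^3\le1+\frac{26}j\le1+\frac{2cb}{(1+c)(j+1)} .
\]
Summing \eqref{eq:tele} over $j\ge\tau$ gives $|p_k|^2\le\rho^2W(\tau)$. Since $W(n)/(W(\tau)+W(n))\ge\tau/(2n)$, condition \eqref{eq:budget} holds with $\epsilon_k=\tau/(2n)$ whenever $\sigma\le\rho/(16n)$. Finally,
\[
V_1(n)\ge W(0)=b^{c-1},\qquad V_1(0)\le C\kappa_0^2\le Cn^{c-1},\qquad V_2(0)\le Cn\kappa_0^2\le Cn^c .
\]

\textbf{(ii) Second loop.} Use coordinates $j=1,\dots,m$ with $m=4(n+1)$. Write $t=k+1$ and $\vartheta=t/m\le1/4$, and set $\kappa_j^2=j^{-2-c}$. For $j\ge t$ let
\[
g_{k,j}=\kappa_j,\qquad s_{k,j}=\kappa_j\big(j^ct^{1-c}-t\big),
\]
and let both vanish for $j<t$. Then $p_{k,j}=\kappa_jj^c((t+1)^{1-c}-t^{1-c})\le(1-c)\kappa_j(j/t)^c$ for $j>t$, and $p_{k,j}=0$ otherwise. Comparison with integrals gives
\[
|p_k|^2\le(1-c)t^{-1-c}(1-\vartheta^{1-c}),\qquad|g_k|^2\ge\frac{t^{-1-c}(1-\vartheta^{1+c})}{1+c},\qquad|s_{k+1}|^2\le\frac{4t^{1-c}}{1-c}.
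\]
The first inequality in \eqref{eq:budget} therefore holds with $\epsilon_k=(1-16^{-c})\vartheta$. As $|s_{k+1}|\le Ct|g_k|$, the second holds for $\sigma\le1/(Cn)$.

Because $\sum_jj^{c-2}<\infty$, we have $|z(0)|\le C$. For $j\ge m/2$ we have $s_{n,j}\ge(2^c-1)\kappa_jm/4$. Consequently $|z(n)|^2\ge|s_n|^2\ge n^{1-c}/C$ and $V_2(n)\ge2\ip\kappa{s_n}\ge n^{-c}/C$. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

In this appendix, $\ip\cdot\cdot$ is the real Euclidean inner product and $\mathbf i=\sqrt{-1}$. The following lemma uses the standard interpolation of data by a maximum of affine functions \cite{taylor}.

\begin{lemma}\label{lem:stair}
Let $g_0,\dots,g_M\in\mathbb R^m$, let $\Phi:\mathbb R^m\to\mathbb R^m$ be continuous, and let $n_1,\dots,n_M$ be positive integers with sum $n$. For $j\ge1$ define
\[
\mu_{ij}=\min_{\iota\in\{0,1\}}\operatorname{sgn}(i-j)\,\ip{g_j-g_i}{g_j-\Phi(g_{j-\iota})} .
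\]
Suppose that
\begin{equation}\label{eq:mu}
\mu_{ij}\ge0\quad(i>j),\qquad\sum_{j=i+1}^{j'}n_j\mu_{ij}\ge0\quad(0\le i<j'\le M).
\end{equation}
Then there is a convex piecewise affine function $\phi^\circ$ such that the recursion
\begin{equation}\label{eq:rec}
s_k=\arg\min_s\big\{\|z(k)-s\|^2+2\phi^\circ(s)\big\},\qquad z(k+1)=s_k+\Phi(z(k)-s_k)
\end{equation}
has a solution with $z(0)-s_0=g_0$ and $z(n)-s_n=g_M$.
\end{lemma}

\begin{proof}
Let $e_0,\dots,e_n$ consist of $g_0$, then $n_1$ copies of $g_1$, and so on. Put $\Delta_k=e_k-\Phi(e_{k-1})$. Starting from $s_0=0$ and $h_0=0$, define
\[
s_k=s_{k-1}-\Delta_k,\qquad h_k=h_{k-1}-\ip{e_k}{\Delta_k},\qquad\phi^\circ(s)=\max_k\{h_k+\ip{e_k}{s-s_k}\}.
\]
Consider $h_{k'}-h_k-\ip{e_k}{s_{k'}-s_k}$. For $k'<k$ it equals $\sum_{l=k'+1}^k\ip{e_l-e_k}{\Delta_l}$, and every term is nonnegative by \eqref{eq:mu}. For $k'>k$ it equals $\sum_{l=k+1}^{k'}\ip{e_k-e_l}{\Delta_l}$. If $k$ lies in block $i$, the terms in block $i$ vanish and those in block $j>i$ are at least $\mu_{ij}$. The sum is thus at least a convex combination of two consecutive partial sums in \eqref{eq:mu}, the first possibly empty, and so it is nonnegative.

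Hence $\phi^\circ(s_k)=h_k$ and $e_k\in\partial\phi^\circ(s_k)$. The sequence $z(k)=s_k+e_k$ solves \eqref{eq:rec}.
\end{proof}

\textbf{(i) Realization with a quadratic offset cost.} Add a scalar coordinate, denoted $z'$ for the state and $\zeta$ for the steady state. Suppose that the tracking cost is $p\|z-s\|^2+(z'-\zeta)^2$ with $p\ge1$, and that the successor state is $(s+\Phi(z-s),\zeta)$. Let $\mathcal B$ be a box containing $s_0,\dots,s_n$. For large $\ell$ take
\begin{equation}\label{eq:epi}
\cS=\{(s,\zeta):s\in\mathcal B,\ \phi^\circ(s)/\ell\le\zeta\le1\},\qquad S=I/\ell,\qquad y_t=(0,-p\ell^2).
\end{equation}
Up to a constant, the offset cost is $2p\ell\zeta+(\|s\|^2+\zeta^2)/\ell$. For $z'\in[-1,1]$ and large $\ell$, the objective increases with $\zeta$ on $\cS$, so the optimum has $\zeta=\phi^\circ(s)/\ell$. The remaining objective converges to $p(\|z-s\|^2+2\phi^\circ(s))+z'^2$, uniformly on $\mathcal B$, as $\ell\to\infty$.

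Start with $z'=0$. By strong convexity, continuity of $\Phi$ and induction, the first $n$ closed-loop steps converge to those of Lemma~\ref{lem:stair}. Thus, for $g_0\ne0$ and large $\ell$,
\begin{equation}\label{eq:ratio}
V_1(0)>0,\qquad V_1(n)/V_1(0)\ge\tfrac12\|g_M\|^2/\|g_0\|^2 .
\end{equation}

\textbf{(ii) A slowly expanding spiral.} Fix $\epsilon\in(0,1)$. For small $\theta>0$ put
\[
T=1+\epsilon,\qquad h=\frac{T-1}{T(T+1)},\qquad b=\frac{(1-\epsilon)h}2,\qquad q=e^{b\theta^2},\qquad\chi(l)=e^{\mathbf ih\theta l-\epsilon h^2\theta^2l^2/2}.
\]
The function $\chi$ is the characteristic function of a Gaussian law. Hence there are unit vectors $v_0,\dots,v_M\in\mathbb C^{M+1}\cong\mathbb R^{2M+2}$ with $v_j^*v_i=\chi(i-j)$. Let
\[
g_j=q^jv_j,\qquad\Phi(g)=\mathbf i\theta g,\qquad n_j=\lceil T^{M-j}/\theta\rceil .
\]
Then $\ip{g_i}{g_j-\Phi(g_{j-\iota})}=q^{2j}K_\iota(i-j)$, where
\[
K_\iota(l)=q^l\big[\operatorname{Re}\chi(l)-\theta q^{-\iota}\operatorname{Im}\chi(l+\iota)\big].
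\]
For each integer $l$, Taylor expansion gives
\begin{equation}\label{eq:limit}
\lim_{\theta\to0}\theta^{-2}\big(K_\iota(0)-K_\iota(l)\big)=(h-b)l+Th^2l^2/2 .
\end{equation}

For the first condition in \eqref{eq:mu}, note that $K_\iota(0)\ge1-h\theta^2$ and, for $l\ge1$,
\[
K_\iota(l)\le\exp\big(\theta^2[\,bl+h(l+1)-\epsilon h^2l^2/2\,]\big).
\]
The bracket is at most $-4h$ for $l\ge l_0(\epsilon)$. For these $l$ and small $\theta$ we get $K_\iota(0)-K_\iota(l)\ge h\theta^2$. For $1\le l<l_0$ the limit \eqref{eq:limit} is positive. So for small $\theta$ the numbers $q^{-2j}\mu_{ij}$, $i>j$, have a positive lower bound independent of $M$.

For the second condition, write $\mu_{i,i+l}=q^{2(i+l)}\theta^2m_l(\theta)$ for $l\ge1$. The inequalities $1-e^{-x}\le x$, $1-\cos x\le x^2/2$ and $\pm\sin x\le x$, valid for $x\ge0$, show that $m_l(\theta)=O(l^2)$ uniformly in $\theta$. By \eqref{eq:limit}, $m_l(\theta)\to m_l:=(h-b)l-Th^2l^2/2$. Moreover,
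\[
\sum_{l\ge1}T^{-l}m_l=\frac T{(T-1)^2}\Big[h-b-\frac{Th^2}2\,\frac{T+1}{T-1}\Big]=\frac T{(T-1)^2}\,\frac{\epsilon h}2>0 .
\]
Since $m_l/l$ decreases, the terms are first positive and then negative. All nonempty partial sums are therefore bounded away from zero. Now
\[
\sum_{l=1}^Ln_{i+l}\mu_{i,i+l}=\theta\,T^{M-i}q^{2i}\sum_{l=1}^L(1+\eta_l)\,T^{-l}q^{2l}m_l(\theta),
\]
with rounding errors $\eta_l\in[0,\theta]$. By dominated convergence, the last sum tends to $\sum_{l\le L}T^{-l}m_l$ as $\theta\to0$, uniformly in $L$, $i$ and $M$.

We conclude that for every sufficiently small $\theta$ there is $\nu>0$, independent of $M$, such that \eqref{eq:mu} holds even with $\mu_{ij}-\nu q^{2j}$ in place of $\mu_{ij}$.

\textbf{(iii) Proof of the first statement.} Put $\alpha=\sqrt{\gamma-1}$. On $\mathbb C^{M+1}\times\mathbb R$ take the exact model $A=\operatorname{diag}(\mathbf i\alpha I,0)$, $B=I$, with $Q=I$, $R=I/\alpha$ and $N=2$. In the complex block, a plan with successive state deviations $e$, $e^+$ and $0$ costs
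\[
\|e\|^2+\alpha^{-1}\|e^+-\mathbf i\alpha e\|^2+(1+\alpha)\|e^+\|^2 .
\]
The minimizer is $e^+=\mathbf i\theta e$ and the minimum is $p\|e\|^2$, where
\[
\theta=\frac\alpha{1+\alpha+\alpha^2},\qquad p=1+\frac{\alpha^2(1+\alpha)}{1+\alpha+\alpha^2}\le\gamma .
\]
This is the setting of step (i), with the map $\Phi$ of step (ii).

Take $\cS$ from \eqref{eq:epi}, a large centered ball $\mathcal W$, sufficiently large input sets, and
\[
\tilde{\mathcal X}(0)=\cS\oplus\tfrac32\mathcal W,\qquad\tilde{\mathcal X}(1)=\cS\oplus\tfrac12\mathcal W,\qquad\tilde{\mathcal X}(2)=\cS .
\]
These are the tightened sets of \cite{wang} for the disturbance set $\mathcal W$ and $A+BK=I/2$. Since $\theta<1/3$, the unconstrained plans are feasible on all of $\tilde{\mathcal X}(0)\times\cS$ when $\mathcal W$ is large. This gives the weak controllability bound and $\Omega=0$.

For fixed $\epsilon$ and $\theta$, the length $n$ is of order $T^M$, so there are $O(\log n)$ inputs. By \eqref{eq:ratio}, $V_1(n)/V_1(0)\ge q^{2M}/2$. This is at least a constant times $n$ to the power
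\[
\frac{2b\theta^2}{\ln T}=\frac{(1-\epsilon)(T-1)}{T(T+1)\ln T}\,\theta^2 .
\]
The coefficient of $\theta^2$ tends to $1/2$ as $\epsilon\to0$, and $\theta^2/2\sim1-1/\sqrt\gamma$ as $\gamma\to1$. Choose first $\epsilon$ and then $\gamma-1$ small enough that this power exceeds $(1-\varepsilon)(1-1/\sqrt\gamma)$. The statement then holds for all large $M$.

\textbf{(iv) Proof of the second statement.} In step (ii), fix $\epsilon=1/2$ and a small $\theta\le\rho/2$ with $q\le2$. Choose $0<\delta\le\rho/10$ with $7\delta^2\le\nu$.

We use the Johnson--Lindenstrauss lemma \cite{jl} in the following form. For $L\ge2$ unit vectors and $\eta\in(0,1)$, there is a real-linear map into dimension $O(\eta^{-2}\log L)$ that changes each of their inner products by at most $\eta$. Let $\Pi$ be such a map for the vectors $v_j$ and $\mathbf iv_j$, with $\eta=\delta^2$. Define
\[
g_j'=q^j(\Pi v_j,\delta),\qquad\Phi'(g_j')=q^j\big(\theta\,\Pi(\mathbf iv_j),6\delta\big).
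\]
The vectors $g'_j$ are distinct, $q^{2j}\le\|g_j'\|^2\le2q^{2j}$, and $\|\Phi'(g_j')\|\le\rho\|g_j'\|$. As in Appendix~\ref{app:sharp}, extend $\Phi'$ continuously so that $\|\Phi'(g)\|\le\rho\|g\|$ for all $g$.

The last coordinate makes the distortion one-sided. Consider
\[
q^{-i-j}\big[\ip{g_i'}{g_j'-\Phi'(g'_{j-\iota})}-\ip{g_i}{g_j-\Phi(g_{j-\iota})}\big].
\]
The map $\Pi$ contributes a number in $[-2\delta^2,2\delta^2]$. The last coordinate contributes $\delta^2(1-6q^{-\iota})\in[-5\delta^2,-2\delta^2]$. The total lies in $[-7\delta^2,0]$. Hence, both for $i>j$ and for $i<j$, the number $\mu_{ij}$ decreases by at most $7\delta^2q^{2j}\le\nu q^{2j}$, and \eqref{eq:mu} still holds.

Apply step (i) with $p=1$ and $A=0$. Take the plant $f(x,u)=u+(\Phi'(g),0)$, where $g$ is $x-u$ without the coordinate added in step (i). This is a $\rho$-loop with at most $C\log(M+2)$ inputs and $V_1(n)/V_1(0)\ge q^{2M}/4$. Given a large $n_u$, take $M$ exponential in $n_u$ and pad the range of $\Pi$ with zero coordinates. The second statement follows. \qed

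\end{document}
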